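# Sharp Rates for Robust-Adaptive Control: beyond Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a linear system with unknown parameters, bounded disturbances and a non-convex reward, when performance must be certified at every step. Leurent, Efimov and Maillard bounded the suboptimality in this setting. Their bound contains a constant that does not vanish with the data, and it yields a rate only for stable, persistently excited systems. We remove these three limitations. Our controller certifies its own closed-loop return, and the certificate approaches the best worst-case return of a feedback policy that knows the system. Under an identifiability condition, and without any assumption on the excitation, the gap is $\widetilde O(N^{-1/(4k+4)})$ at all times $N$ simultaneously. Here $k$ is the size of the largest Jordan block on the imaginary axis, and $k=0$ for stable systems. The same controller achieves $\widetilde O(N^{-1/(4k+2)})$ if the data are persistently exciting. We prove that both exponents are optimal for every $k$, and that no uniform rate exists under exponential growth. We also show that the $\widetilde O(1/N)$ estimation term of the earlier bound does not hold as stated.

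## 1 Introduction

A controller that learns in a critical application should know, each time it acts, how much reward it can guarantee. This guarantee should also approach the best one available to a controller that knows the system. These goals conflict, because learning requires exploration and exploration lowers the guarantee. We determine the cost of this conflict in the model of Leurent, Efimov and Maillard [1].

The state $x\in\mathbb R^p$ evolves as
$$\dot x(t)=A(\theta)x(t)+Bu(t)+D\omega(t).\tag{1}$$
The parameter $\theta$ is unknown and lies in a known compact set $\Theta\subset[-S,S]^d$. The disturbance $\omega$ is measurable and takes values in a known bounded box. We take the sampling period as the unit of time. On $[n,n+1)$ the control has a constant value $u_n\in\mathcal U$, where $\mathcal U\subset\mathbb R^q$ is compact and convex with non-empty interior. To choose $u_N$, the controller sees the states $x_0,\dots,x_N$ and noisy measurements $y_1,\dots,y_N$ of their derivatives. The reward $R:\mathbb R^p\to[0,1]$ and the discount $\gamma\in(0,1)$ are known.

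Let $f_\vartheta(x,u,\omega)$ be the state reached from $x$ in one step with parameter $\vartheta$. Our benchmark is the *optimal robust value* $V^r_\star$, the unique bounded solution of
$$V^r_\star(x)=\sup_{u\in\mathcal U}\inf_\omega\,(R+\gamma V^r_\star)\big(f_\theta(x,u,\omega)\big).\tag{2}$$
It is the best return that a feedback policy can guarantee when $\theta$ is known. The realised return and the *suboptimality* at time $N$ are
$$J_N=\sum_{j\ge0}\gamma^jR(x_{N+j+1}),\qquad s_N=\big(V^r_\star(x_N)-J_N\big)^+.\tag{3}$$

The main result of [1, Theorem 3] compares the optimal expected return $V(a_\star)$ with a certificate $\hat V^r(a_K)$ computed in $K$ planning iterations. For a Lipschitz reward, under a Metzler condition and a Lyapunov stability condition, it states that
$$V(a_\star)-\hat V^r(a_K)\le\Delta_\omega+O\big(\beta_N^2/\lambda_N\big)+O\big(K^{-\log(1/\gamma)/\log\kappa}\big).\tag{4}$$
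Here $\Delta_\omega$ is proportional to the size of the disturbances, $\beta_N$ is a confidence radius, $\lambda_N$ is the least eigenvalue of the Gram matrix, and $\kappa$ is a branching factor. The middle term is made explicit by assuming persistent excitation (PE), which gives $\lambda_N\ge cN$. Nothing in the algorithm enforces this growth.

Our first contribution, in Sections 2 and 3, is a predictor whose error stays small even when the state grows polynomially. It needs no Metzler condition.

Our second contribution, in Section 4, is a certificate $\hat V_N\le J_N$ satisfying $V^r_\star(x_N)-\hat V_N=O(\beta_N\lambda_N^{-1/(4k+2)})$. This bound has no constant term.

Our third contribution removes PE. The controller probes the system with an amplitude proportional to its current error, so probing costs only a constant factor. A discontinuous feedback could cancel such a small signal, and we prevent this by rounding the state to a randomly shifted grid. This gives our main result, the rate $\widetilde O(N^{-1/(4k+4)})$ of Theorem 3. Algorithm 1 summarises the method.

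Finally, Section 5 gives matching lower bounds that hold for all controllers.

**Notation.** We write $x_n=x(n)$, $|\cdot|$ for the Euclidean norm, and $\|v\|_G^2=v^\top Gv$. The confidence level is $\delta\in(0,1/2]$. The positive constants $c,C$ may change between occurrences. They depend on the system, on $x_0$ and on $\gamma$. They do not depend on $N$, $\delta$, the reward, the law of the noise, or the parameter $\zeta$ below.

> **Algorithm 1: Certified estimation, probing and control**
>
> **Input:** confidence level $\delta$, order $k$, finest resolution $\zeta\ge0$.
>
> For $N=0,1,2,\dots$:
> 1. If $p$ divides $N$, update the confidence region $\mathcal C_N$ and the resolution $h_N$ by (9) and (10).
> 2. Round $x_N$ to $z_N$ by (12).
> 3. Compute the action $a_N$ and the certificate $\hat V_N$ by (13).
> 4. Apply the control (14), and observe $x_{N+1}$ and $y_{N+1}$.

### 1.1 Related Work

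Much of adaptive model predictive control concerns stability and constraints. Lu and Cannon [2] inject noise to obtain excitation. Köhler [3] bounds the cumulative tracking error, and Lei et al. [4] prove stability under input constraints with probing of constant amplitude. Closer to our goal, Prajapat et al. [5] learn nonlinear dynamics safely and obtain a near-optimal policy after a finite exploration phase. They assume a known invariant safe set, and their tolerance is bounded below in proportion to the noise.

**Quadratic costs.** In the LQ problem, the suboptimality is quadratic in the parameter error [6]. Probing of amplitude $N^{-1/4}$ then gives the optimal regret $\sqrt N$ [7]. Diminishing excitation itself is classical [8]. Our lower bounds borrow from [7] the principle that good performance limits the information collected.

**General costs.** Sublinear regret is known for convex costs with adversarial disturbances [9]. Square-root regret is known under stochastic disturbances, for convex costs [10] and for general costs in episodic problems [11]. Regret bounds allow bad decisions at arbitrarily late times. Our criterion is a non-episodic version of the uniform last-iterate guarantee of Liu et al. [12], who obtain $\widetilde O(N^{-1/2})$ for bandits and finite episodic problems. Theorem 4 shows that this rate is impossible here. It also shows that the optimal last-iterate rate is incompatible with $\sum_{n<N}s_n=\widetilde O(\sqrt N)$.

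**Marginal stability.** Ghai et al. [13] show that the state of a marginally stable system is a small combination of past states. They deduce a prediction regret of order $N^{(2k+1)/(2k+2)}$. Proposition 1 uses their idea, with a proof by annihilating polynomials, a tool also used in [14]. We are not aware of earlier matching upper and lower bounds on the suboptimality (3), even for $k=0$.

## 2 Model Estimation

We use the parametrisation and the estimator of [1].

**Assumption 1 (Structure).** $A(\vartheta)=A+\phi(\vartheta)$, where $\phi(v)=\sum_{i=1}^dv_i\phi_i$ and the matrices $A,\phi_i,B,D$ are known.

After subtracting the known terms, the measurements are $y_n=\Phi_n\theta+\eta_n$, where $\Phi_nv=\phi(v)x_n$.

**Assumption 2 (Noise).** The process $(\omega,\eta)$ is independent of the controller's random draws. For a known $\Sigma\succ0$ and all $w\in\mathbb R^p$,
$$\mathbb E\big[e^{w^\top\eta_n}\,\big|\,\eta_1,\dots,\eta_{n-1},\ \omega|_{[0,n)}\big]\le e^{w^\top\Sigma w/2}.$$

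The disturbance may be biased, non-stationary or zero, so it need not excite the system. Define
$$G_N=I+\sum_{n=1}^N\Phi_n^\top\Sigma^{-1}\Phi_n,\qquad\theta_N=G_N^{-1}\sum_{n=1}^N\Phi_n^\top\Sigma^{-1}y_n,\qquad\lambda_N=\lambda_{\min}(G_N).\tag{5}$$

**Lemma 1 (Confidence ellipsoid [15, 1]).** Under Assumptions 1 and 2, the following event $\mathcal E$ has probability at least $1-\delta$:
$$\forall N\ge0,\qquad\|\theta_N-\theta\|_{G_N}\le\beta_N:=\sqrt{2\ln\big(\det(G_N)^{1/2}/\delta\big)}+\sqrt d\,S.\tag{6}$$

A parameter error $v$ acts on the dynamics through $\phi(v)x$, so we must control the growth of $x$.

**Assumption 3 (No exponential growth).** The eigenvalues of $A_\theta:=A(\theta)$ have non-positive real parts. Those on the imaginary axis have Jordan blocks of size at most $k$, where $k$ is known. If $k\ge1$, no two eigenvalues differ by a non-zero multiple of $2\pi\mathrm i$.

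The case $k=0$ means that $A_\theta$ is Hurwitz, as in [1, Corollary 1]. The last condition excludes aliasing, and holds when sampling is fast enough. No stability is required of the other matrices $A(\vartheta)$.

Set $F_\vartheta=e^{A(\vartheta)}$ and $\Gamma_\vartheta=\int_0^1e^{tA(\vartheta)}B\,\mathrm dt$, and omit the subscript when $\vartheta=\theta$. As shown in Appendix A.2, there is a constant $M$ such that for all $t,j\ge0$,
$$\|e^{tA_\theta}\|\le M(1+t)^k,\qquad\sum_{i=0}^j\|F^i\|\le M(1+j)^k,\tag{7}$$
and, if $k\ge1$,
$$e^{tA_\theta}=\sum_{i=0}^{p-1}\pi_i(t)F^{-i}\quad\text{with scalars }|\pi_i(t)|\le M(1+t)^k.\tag{8}$$

**Proposition 1 (Error along the trajectory).** Under Assumptions 1 and 3, for any controls in $\mathcal U$, all $N,t\ge0$ and all $v\in\mathbb R^d$,
$$|\phi(v)e^{tA_\theta}x_N|\le C(1+t)^k\lambda_N^{-1/(4k+2)}\|v\|_{G_N}.$$
Moreover, $G_{N+1}\preceq CG_N$.

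The bound does not involve $|x_N|$, which may be of order $N^k$. It leads us to define the *estimation error*
$$\varepsilon_N=\beta_N\lambda_N^{-1/(4k+2)}.$$
We call the multiples of $p$ *update times*, and let $\mathcal T_N$ be the set of those in $[0,N]$. The confidence region and the resolution are
$$\mathcal C_N=\{\vartheta\in\Theta:\|\vartheta-\theta_n\|_{G_n}\le\beta_n\text{ for all }n\in\mathcal T_N\},\tag{9}$$
$$h_N=\text{the least element of }\{1,\tfrac12,\tfrac14,\dots\}\text{ that is at least }\min\Big\{1,\ \zeta+\min_{n\in\mathcal T_N}\varepsilon_n\Big\}.\tag{10}$$
Both are non-increasing in $N$, and constant between update times.

## 3 State Prediction

We replace interval prediction by a finite abstraction, as in symbolic optimal control [16]. Partition $\mathbb R^p$ into the half-open cells of the grid $h_N\mathbb Z^p$. Let $\langle z\rangle_N$ be the union of the cell of $z$ and its $3^p-1$ neighbours. Then
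$$z+[-h_N,h_N]^p\subset\langle z\rangle_N\subset z+[-2h_N,2h_N]^p,\qquad\langle z\rangle_{N+1}\subset\langle z\rangle_N.$$
For $a\in\mathcal U$, the predicted successors of $z$ are
$$\mathcal X_N(z,a)=\bigcup\big\langle f_\vartheta(x,u,\omega)\big\rangle_N.\tag{11}$$
The union runs over $\vartheta\in\mathcal C_N$, $x\in\langle z\rangle_N$, $u\in(1-h_N)a+h_N\mathcal U$ and admissible $\omega$. It consists of finitely many cells and depends on $z$ only through its cell.

Prediction starts from a rounded state. With $\nu_N$ drawn uniformly from $[0,1)^p$, set
$$z_N=h_N\big(\lfloor x_N/h_N+\nu_N\rfloor-\nu_N\big).\tag{12}$$
Then $\|z_N-x_N\|_\infty\le h_N$. Two states $x,x'$ rounded with the same $\nu_N$ give different outputs with probability at most $\|x-x'\|_1/h_N$. Kalai and Vempala [17] used this property to make online decisions change rarely.

For fixed $N$, let $Z_0=\{z_N\}$ and $Z_{j+1}=\bigcup_{z\in Z_j,\,a\in\mathcal U}\mathcal X_N(z,a)$. The horizon $H_N$ is the least integer $H\ge1$ with $\gamma^H\le h_N$.

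**Proposition 2 (Prediction error).** Let Assumptions 1 and 3 hold. On $\mathcal E$, if $\varepsilon_N\le1$, then for all $j\le H_N$ and $z\in Z_j$:

1. $|z-F^jx_N|\le C(1+j)^{2k}$.
2. For all $a\in\mathcal U$ and $z'\in\mathcal X_N(z,a)$, some admissible $\omega$ satisfies
$$|z'-f_\theta(z,a,\omega)|\le C(1+j)^{2k}(\varepsilon_N+\zeta).$$

## 4 Robust Control

Let $\mathcal A_N\subset\mathcal U$ be a finite $h_N$-net of $\mathcal U$. We choose it to depend only on $h_N$ and to grow as $h_N$ decreases.

**Definition 1 (Surrogate value).** Let $\underline R_N(z)=\inf_{\langle z\rangle_N}R$, $\hat V_N^0=0$, and
$$\hat V_N^{j+1}(z)=\max_{a\in\mathcal A_N}\ \min_{z'\in\mathcal X_N(z,a)}\big[\underline R_N(z')+\gamma\hat V_N^j(z')\big].\tag{13}$$
The certificate is $\hat V_N=\hat V_N^{H_N}(z_N)$. The action $a_N$ attains the corresponding maximum, with a fixed rule for ties. If $\mathcal C_N$ is empty, we use a fixed action and set $\hat V_N=0$.

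With $\xi_N$ drawn uniformly from $\mathcal U$, the applied control is
$$u_N=(1-\sigma h_N)a_N+\sigma h_N\xi_N\in\mathcal U.\tag{14}$$
All the draws $\nu_N,\xi_N$ are independent. The gain $\sigma$ is the largest number in $(0,1]$ such that
$$\sigma\sum_{j=0}^{p-1}\|F_\vartheta^j\Gamma_\vartheta(u-u')\|_1\le\tfrac12\qquad\text{for all }\vartheta\in\Theta,\ u,u'\in\mathcal U.\tag{15}$$

**Theorem 1 (Certificate).** On $\mathcal E$, for any reward $R:\mathbb R^p\to[0,1]$ and all $N$,
$$\hat V_N\le J_N\qquad\text{and}\qquad\hat V_N\le V^r_\star(x_N).$$

The certificate thus covers the return actually collected, including all later probing and replanning. We measure its cost in *expansions*, each of which evaluates (11) at one cell for all actions.

**Lemma 2 (Planning cost).** Under the conditions of Proposition 2, computing $\hat V_N$ takes at most $Ch_N^{-p}\ln^{2kp+1}(2/h_N)$ expansions.

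A budget of $K$ expansions therefore corresponds to $\zeta=\widetilde O(K^{-1/p})$. The choice $\zeta=0$ is allowed, and each step then still takes finitely many expansions.

**Theorem 2 (Suboptimality bound).** Let Assumptions 1–3 hold and let $R$ be $L$-Lipschitz. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $N$,
$$s_N\le V^r_\star(x_N)-\hat V_N\le C(1+L)\Big(\underbrace{\beta_N\lambda_N^{-1/(4k+2)}}_{\text{estimation}}+\underbrace{\zeta}_{\text{planning}}\Big).$$
In particular, under PE the estimation term is $O\big(\sqrt{\ln(N/\delta)}\,N^{-1/(4k+2)}\big)$.

To dispense with PE, we only ask that the inputs be able to reveal the parameter.

**Assumption 4 (Identifiability).** $\iota:=\min_{|v|=1}\sum_{j=0}^{p-1}\|\phi(v)F^j\Gamma\|^2>0$.

Unlike PE, this condition does not refer to the trajectory. It holds whenever $(F,\Gamma)$ is controllable and the $\phi_i$ are linearly independent.

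**Proposition 3 (Self-excitation).** Under Assumptions 1–4, with probability at least $1-\delta$, Algorithm 1 satisfies $\lambda_N\ge cNh_N^2$ at all update times $N\ge C\ln(1/\delta)$.

A large error thus causes fast learning, which yields the main result.

**Theorem 3 (Rate without persistent excitation).** Let Assumptions 1–4 hold and let $R$ be $L$-Lipschitz. With probability at least $1-2\delta$, Algorithm 1 satisfies, for all $N\ge1$,
$$J_N\ \ge\ \hat V_N\ \ge\ V^r_\star(x_N)-C(1+L)\left(\frac{\sqrt{\ln(N/\delta)}}{N^{1/(4k+4)}}+\zeta\right).$$
The constant $C$ depends on $\theta$ only through $M$ and $\iota$.

**Comparison with (4).** For $k=0$, Theorem 2 gives
$$V(a_\star)-\hat V_N\le\Delta_\star+O\big(\beta_N/\sqrt{\lambda_N}\big)+O(\zeta),\qquad\Delta_\star:=V(a_\star)-V^r_\star(x_N).$$

- *Constant term.* No certificate valid for all disturbances exceeds $V^r_\star$, so $\Delta_\star$ is the least possible constant. Let $d_j$ be the diameter of the set that the disturbance alone can reach from the origin in $j$ steps. Replaying a control sequence under another disturbance changes its return by at most $\Delta_D:=L\sum_j\gamma^jd_{j+1}$, so $\Delta_\star\le\Delta_D$. The constant $\Delta_\omega$ is this sum with $d_j$ replaced by a Lyapunov upper bound. In the example of Section 5 with $\theta=0$, we have $\Delta_\star\le0<\Delta_D$.
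- *Estimation term.* The term $\beta_N^2/\lambda_N$ in (4) looks smaller than ours, but (4) can fail when $\Delta_\omega=0$ (Appendix B). For any $\Delta>0$ we have $C\varepsilon_N\le\Delta+C^2\varepsilon_N^2/(4\Delta)$. Our bound therefore implies one with estimation term $O(\beta_N^2/\lambda_N)$ and any constant larger than $\Delta_\star$.
- *Planning term.* The exponent $1/p$ does not degrade as $\gamma\to1$, but the two planning terms are not comparable in general. Appendix C gives a variant with a planning term of the form in (4).

**Discontinuous rewards.** Algorithm 1 does not use $L$. For an arbitrary $R$, the lower bounds on $\hat V_N$ in Theorems 2 and 3 hold with $V^r_\star$ computed for any $L$-Lipschitz reward $R'$ satisfying $0\le R'\le R$. This covers the obstacle task of [1], where $k=1$ for positive friction, relative to a benchmark that is penalised near the obstacles.

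## 5 Optimality of the Rates

Fix $0<\mu\le(1-\gamma)/80$. Consider the system, started at zero,
$$\dot\psi=-\psi+u',\qquad\dot\chi=-\chi+\theta(\psi+b)+u''+\omega'',\qquad\begin{cases}\dot b=-\mu b+\omega'&\text{if }k=0,\\ b^{(k)}=\omega'&\text{if }k\ge1.\end{cases}\tag{16}$$
Its state consists of $\psi,\chi,b$ and the derivatives of $b$ of order less than $k$. We take $\Sigma=I$ and
$$\theta\in[-1,1],\qquad(u',u'')\in[-\tfrac14,\tfrac14]\times[-6,6],\qquad(\omega',\omega'')\in[0,\mu]\times[-1,1].$$
With $\rho=1-e^{-1}$, the reward is
$$R(x)=1-\min\{1,\ |\psi|+(|\chi|-\rho)^+\}.$$
The controller can learn $\theta$ by moving $\psi$, which costs reward. It needs $\theta$ only once the disturbance starts to move $b$.

This system satisfies Assumptions 1, 3 and 4 with $M$ and $\iota$ uniform in $\theta$. We say that a controller *guarantees* a property if that property has probability greater than $7/8$ for every $\theta$ and every noise satisfying Assumption 2.

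**Theorem 4 (Minimax lower bounds).** For every $k\ge0$, the following statements hold for every controller of (16), randomised or not.

1. For every large $N$, there are a parameter and a noise for which $\lambda_N\ge cN$ surely and
$$\mathbb P\big(s_N>cN^{-1/(4k+2)}\big)\ge1/8.$$
For $k=0$, they also satisfy $1/4\le|\Phi_n|\le5/4$ for all $n\ge(\ln2)/\mu$, which is the PE condition of [1].
2. If the controller guarantees "$s_N\le r_N$ for all $N$" for a deterministic sequence $(r_N)$, then $\limsup_NN^{1/(4k+4)}r_N>0$.
3. If it guarantees "$s_N\le C(1+N)^{-\alpha}$ and $\sum_{n<N}s_n\le CN^{\alpha'}$ for all $N$", with $\alpha,\alpha'\in(0,1]$, then $\alpha'\ge(4k+3)\alpha$.
4. Suppose that the input $u'$ is removed, or that the last equation is replaced by $\dot b=\mu b+\omega'$. Then no controller guarantees "$s_N\le r_N$ for all $N$" with $r_N\to0$.

Items 1 and 2 show that Theorems 2 and 3 are optimal in $N$ up to a factor $\sqrt{\ln N}$. Item 3 shows that, for $k=0$, the optimal rate $N^{-1/4}$ forces a cumulative exponent of at least $3/4$, which Algorithm 1 attains. Item 4 shows that neither Assumption 3 nor Assumption 4 can simply be dropped.

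## Conclusion

For linear systems without exponential growth, the worst-case rate of certified adaptive control with Lipschitz rewards is $N^{-1/(4k+4)}$, up to a logarithmic factor. Under persistent excitation it is $N^{-1/(4k+2)}$.

Our setting is narrower than that of [1] in three respects. The controls are bounded and held between samples, so the affine controllers of [1] enter our benchmark in sampled and saturated form. The disturbance bounds do not grow with time. The noise does not react to the controller's draws. In addition, our planner is exponential in the dimension, and we have not optimised the dependence of the constants on the dimension or the discount.

## References

[1] E. Leurent, D. Efimov, O.-A. Maillard. Robust-adaptive control of linear systems: beyond quadratic costs. NeurIPS, 2020. arXiv:2002.10816.

[2] X. Lu, M. Cannon. Robust adaptive model predictive control with persistent excitation conditions. arXiv:2211.09275, 2022.

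[3] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[4] C. Lei, S. Siriya, D. Nešić, Y. Pu. Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise. arXiv:2607.13513, 2026.

[5] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

[6] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[7] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[8] H.-F. Chen, L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[9] E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.

[10] A. Cassel, A. Cohen, T. Koren. Efficient online linear control with stochastic convex costs and unknown dynamics. COLT, 2022.

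[11] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.

[12] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS, 2024.

[13] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. COLT, 2020.

[14] M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. COLT, 2019.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[16] G. Reissig, M. Rungger. Symbolic optimal control. *IEEE Transactions on Automatic Control*, 2019.

[17] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[18] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.

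[19] J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. EWRL, 2008.

---

# Supplementary Material

**Outline.** Appendix A contains the proofs, in the order of the statements. Appendix B gives the counterexample to (4). Appendix C treats tree-based planning.

## A Proofs

### A.1 Proof of Lemma 1

We recall the argument of [15]. Let $W_N=\sum_{n\le N}\Phi_n^\top\Sigma^{-1}\eta_n$, and condition on the controller's draws. By Assumption 2, $\exp(v^\top W_N-\frac12v^\top(G_N-I)v)$ is a non-negative supermartingale for each $v$. Its average over $v\sim\mathcal N(0,I)$ equals
$$\det(G_N)^{-1/2}\exp\big(\tfrac12\|W_N\|^2_{G_N^{-1}}\big).$$
By Ville's inequality, this stays below $1/\delta$ for all $N$ with probability at least $1-\delta$. The claim follows from $\theta_N-\theta=G_N^{-1}(W_N-\theta)$ and $\|\theta\|_{G_N^{-1}}\le\sqrt d\,S$. ∎

### A.2 Proof of Proposition 1

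**Growth estimates.** The Jordan form gives (7). For (8), choose near $e^\alpha$, for each eigenvalue $\alpha$ of $A_\theta$, the branch of the logarithm with $\log e^\alpha=\alpha$. These choices are consistent because there is no aliasing.

The matrix $e^{(t+p-1)A_\theta}$ is then the function $z\mapsto e^{(t+p-1)\log z}$ evaluated at $F$. We may replace this function by its Hermite interpolant at the roots of the minimal polynomial of $F$, which has degree less than $p$. Its coefficients are fixed linear combinations of terms of order $(1+t)^je^{t\operatorname{Re}\alpha}$, with $j$ less than the size of the largest block of $\alpha$. Multiplying by $F^{1-p}$ gives (8).

Since $|x_{n+1}-Fx_n|\le C$, (7) implies, for $N\ge1$,
$$|x_{n+j}-F^jx_n|\le C(1+j)^k,\qquad\|G_N\|\le CN^{2k+1},\qquad1\le\beta_N\le C\sqrt{\ln(N/\delta)}.\tag{17}$$

We always have $|v|\le\lambda_N^{-1/2}\|v\|_{G_N}$ and $\lambda_N\ge1$. If $k=0$ or $N<2p$, then $|x_N|\le C$, and the first claim follows from (7). Assume from now on that $k\ge1$ and $N\ge2p$.

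**An averaging identity.** For an integer $\ell\ge1$, consider
$$P(z)=\prod_\alpha\big(z^\ell-Q_\alpha(z)\big),\qquad Q_\alpha(z)=\frac1\ell\sum_{i=1}^\ell\alpha^iz^{\ell-i},$$
where $\alpha$ now runs over the $p$ eigenvalues of $F$, with multiplicity. Each factor vanishes at its $\alpha$, so $P(F)=0$ by the Cayley–Hamilton theorem.

Since $|\alpha|\le1$, the coefficient vector of $Q_\alpha$ has $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $\ell^{-1/2}$. Expand the product. Every term other than $z^{p\ell}$ contains some $Q_\alpha$, and so obeys the same two bounds by Young's convolution inequality. Hence
$$F^{p\ell}=\sum_{j<p\ell}w_jF^j,\qquad\|w\|_1\le2^p,\qquad\|w\|_2\le2^p\ell^{-1/2}.$$

**Application to the trajectory.** Take $\ell=\min\{\lfloor\lambda_N^{1/(2k+1)}\rfloor,\lfloor N/p\rfloor-1\}$. By (17),
$$c\lambda_N^{1/(2k+1)}\le\ell\le\lambda_N^{1/(2k+1)}.$$
Let $N-p<n\le N$, so that $n-p\ell\ge1$. Applying the identity to $x_{n-p\ell}$ and using (17) gives
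$$\Big|x_n-\sum_{j<p\ell}w_jx_{n-p\ell+j}\Big|\le C\ell^k.$$
Since $\sum_{i=1}^N|\phi(v)x_i|^2\le C\|v\|_{G_N}^2$, the Cauchy–Schwarz inequality yields
$$|\phi(v)x_n|\le C\big(\ell^{-1/2}+\ell^k\lambda_N^{-1/2}\big)\|v\|_{G_N}\le C\lambda_N^{-1/(4k+2)}\|v\|_{G_N}.$$
For $i<p$ we have $|F^{-i}x_N-x_{N-i}|\le C$. The first claim now follows from (8).

Finally, in all cases, the first claim with $t=1$ gives
$$|\phi(v)x_{N+1}|\le|\phi(v)Fx_N|+C|v|\le C\|v\|_{G_N}.$$
Thus $G_{N+1}\preceq CG_N$. ∎

### A.3 Proof of Proposition 2

Write $h=h_N$ and $H=H_N$. If $n$ is the last update time, Proposition 1 gives $G_N\preceq CG_n$. Hence $\varepsilon_n\le C\varepsilon_N$, and
$$h\le C(\varepsilon_N+\zeta).\tag{18}$$
Let $\vartheta\in\mathcal C_N$ and $v=\vartheta-\theta$. On $\mathcal E$, every $n\in\mathcal T_N$ satisfies $\|v\|_{G_n}\le2\beta_n$, and therefore $|v|\le2\varepsilon_n$. Also $|v|\le2\sqrt d\,S$. It follows that
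$$\|v\|_{G_N}\le C\beta_N,\qquad|v|\le Ch.\tag{19}$$

Let $\varrho_j=\sup_{z\in Z_j}|z-F^jx_N|$. Take $z\in Z_j$ and $z'\in\mathcal X_N(z,a)$. By (11) and the compactness of $\Theta$, there are $\vartheta\in\mathcal C_N$ and $\omega$ with $|z'-f_\vartheta(z,a,\omega)|\le Ch$.

Let $\tilde x(t)$ be the trajectory from $z$ under $(\theta,a,\omega)$. Variation of constants gives
$$f_\vartheta(z,a,\omega)-f_\theta(z,a,\omega)=\int_0^1e^{(1-t)A(\vartheta)}\phi(v)\tilde x(t)\,\mathrm dt.$$
On $[0,1]$ we have $|\tilde x(t)-e^{(j+t)A_\theta}x_N|\le C(1+\varrho_j)$. By Proposition 1 and (19),
$$|z'-f_\theta(z,a,\omega)|\le e_j:=C\big((1+j)^k\varepsilon_N+h(1+\varrho_j)\big).\tag{20}$$

In particular, $|z'-Fz|\le C+e_j$. Sum these deviations along a chain starting at $z_N$, using (7) and $\varepsilon_N,h\le1$. This gives, for a constant $C_1$,
$$\varrho_j\le C_1(1+j)^{2k}+C_1h(1+j)^k\max_{i<j}\varrho_i.$$
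There are two cases.

- If $C_1h(1+H)^k\le1/2$, induction gives $\varrho_j\le2C_1(1+j)^{2k}$ for all $j\le H$.
- Otherwise, the bound $H\le C\ln(2/h)$ forces $h\ge c$ and $H\le C$. A bounded number of iterations then gives $\varrho_j\le C$.

This proves item 1. Item 2 follows from item 1, (18) and (20). ∎

### A.4 Proof of Theorem 1

By convexity, the set $(1-h)a+h\mathcal U$ increases with $h\in[0,1]$ and contains $a$. Consequently,
$$\mathcal X_{N+1}\subset\mathcal X_N,\qquad\underline R_{N+1}\ge\underline R_N\ge0,\qquad\mathcal A_{N+1}\supset\mathcal A_N,\qquad H_{N+1}\ge H_N.$$
By induction on $j$, $\hat V_N^j(z)$ is non-decreasing in both $N$ and $j$.

On $\mathcal E$ we have $\theta\in\mathcal C_N$. We also have $x_N\in\langle z_N\rangle_N$ and $z_{N+1}\in\langle x_{N+1}\rangle_N$, so $z_{N+1}\in\mathcal X_N(z_N,a_N)$. Since $x_{N+1}\in\langle z_{N+1}\rangle_N$,
$$\hat V_N\le\underline R_N(z_{N+1})+\gamma\hat V_N^{H_N-1}(z_{N+1})\le R(x_{N+1})+\gamma\hat V_{N+1}.$$
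The certificates are bounded, so iterating gives $\hat V_N\le J_N$.

For the second claim, note that $f_\theta(x,a,\omega)\in\mathcal X_N(z,a)$ whenever $x\in\langle z\rangle_N$. Comparing (13) with (2), induction on $j$ gives $\hat V_N^j(z)\le V^r_\star(x)$ for all such pairs $(z,x)$. ∎

### A.5 Proof of Lemma 2

Only the cells meeting $Z_0,\dots,Z_{H_N}$ are needed. By item 1 of Proposition 2, $Z_j$ meets at most $C\big((1+j)^{2k}/h_N\big)^p$ cells. Sum over $j\le H_N\le C\ln(2/h_N)$. ∎

### A.6 Proof of Theorem 2

We work on $\mathcal E$, where the first inequality follows from Theorem 1. The second is trivial if $\varepsilon_N>1$, so assume $\varepsilon_N\le1$.

**Regularity of the value.** Let $V^j$ be the iterates of (2) starting from zero. Since $f_\theta(x+e,u,\omega)=f_\theta(x,u,\omega)+Fe$, induction gives
$$|V^j(x+e)-V^j(x)|\le L\sum_{i=1}^j\gamma^{i-1}|F^ie|.$$
By (7), both $V^r_\star$ and $U:=R+\gamma V^r_\star$ are $CL$-Lipschitz. In particular, the supremum in (2) is attained.

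**Propagation of the error.** Write $h=h_N$ and $H=H_N$. Let
$$D_j=\sup_{z\in Z_j}\big(V^r_\star(z)-\hat V_N^{H-j}(z)\big),$$
so that $D_H\le1/(1-\gamma)$. Fix $j<H$ and $z\in Z_j$. Let $u$ be optimal in (2) at $z$, and let $a\in\mathcal A_N$ be within $h$ of $u$.

For each $z'\in\mathcal X_N(z,a)$, Proposition 2 and (18) provide $\omega$ with
$$|z'-f_\theta(z,u,\omega)|\le C(1+j)^{2k}(\varepsilon_N+\zeta).$$
Since $\underline R_N\ge R-CLh$,
$$\begin{aligned}\underline R_N(z')+\gamma\hat V_N^{H-j-1}(z')&\ge U(z')-CLh-\gamma D_{j+1}\\&\ge U\big(f_\theta(z,u,\omega)\big)-CL(1+j)^{2k}(\varepsilon_N+\zeta)-\gamma D_{j+1}.\end{aligned}$$
By the choice of $u$, we have $U(f_\theta(z,u,\omega))\ge V^r_\star(z)$. Hence
$$D_j\le CL(1+j)^{2k}(\varepsilon_N+\zeta)+\gamma D_{j+1}.$$
Unrolling this recursion, and using $\gamma^H\le h$ with (18), gives $D_0\le C(1+L)(\varepsilon_N+\zeta)$. We conclude with $|V^r_\star(x_N)-V^r_\star(z_N)|\le CLh$. ∎

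If $R'\le R$ is $L$-Lipschitz, then $\underline R_N\ge R'-CLh$. The same proof therefore gives the extension to discontinuous rewards stated in Section 4.

### A.7 Proof of Proposition 3

For an update time $n$, let $\mathcal G_n$ be generated by the entire noise $(\omega,\eta)$ and by the controller's draws before time $n$. Then $x_n$, $\mathcal C_n$ and $h_n$ are $\mathcal G_n$-measurable, and the remaining draws are independent of $\mathcal G_n$. For a unit vector $v$, set
$$Y_n(v)=\sum_{j=1}^p\|\phi(v)x_{n+j}\|^2_{\Sigma^{-1}}.$$
This variable is $\mathcal G_{n+p}$-measurable. We first show that, for constants $c_1,c_2>0$,
$$\mathbb P\big(Y_n(v)\ge c_2h_n^2\,\big|\,\mathcal G_n\big)\ge c_1.\tag{21}$$

**Coupling.** Condition on $\mathcal G_n$. Run the next $p$ steps a second time, replacing $\xi_n$ by an independent copy $\xi'$ and keeping all other draws. Primes denote the second run. At times $n,\dots,n+p-1$, both runs use the same map from rounded states to actions.

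If the rounded states agree at times $n+1,\dots,n+j-1$, then so do the controls at those times. In that case,
$$x_{n+j}-x'_{n+j}=\Delta_j:=\sigma h_nF^{j-1}\Gamma(\xi_n-\xi').$$
The shift $\nu_{n+j}$ is independent of both runs up to the states $x_{n+j},x'_{n+j}$. Given $(\xi_n,\xi')$, the first disagreement therefore occurs at time $n+j$, for $j<p$, with probability at most $\|\Delta_j\|_1/h_n$. By (15), with conditional probability at least $1/2$,
$$x_{n+j}-x'_{n+j}=\Delta_j\qquad\text{for all }1\le j\le p.\tag{22}$$

Let $Q=\sum_{j<p}\|\phi(v)F^j\Gamma(\xi_n-\xi')\|^2_{\Sigma^{-1}}$. The covariance of $\xi_n$ is positive definite, so Assumption 4 gives $\mathbb EQ\ge2c_3$ for some $c_3>0$ independent of $v$. Since $Q\le C$, it follows that $\mathbb P(Q\ge c_3)\ge c_4>0$.

With probability at least $c_4/2$, both $Q\ge c_3$ and (22) hold, and then
$$c_3\sigma^2h_n^2\le2Y_n(v)+2Y_n'(v).$$
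The variables $Y_n(v)$ and $Y'_n(v)$ have the same law. So (21) holds with $c_1=c_4/4$ and $c_2=c_3\sigma^2/4$.

**Uniformity in $v$.** We finish with a small-ball and covering argument, as in [18]. Let $N=ip$ with $i\ge1$. By the Azuma–Hoeffding inequality, at least $c_1i/2$ of the first $i$ events in (21) occur, except with probability $e^{-c_1^2i/2}$. Since $h_n\ge h_N$ for $n\le N$, this gives
$$v^\top G_Nv\ge1+cNh_N^2.$$

By (17), $\|G_N\|\le\Lambda:=CN^{2k+1}$ surely. Take a $1/(2\Lambda)$-net of the unit sphere with at most $CN^{(2k+1)d}$ points. Moving a unit vector to its nearest net point changes $v^\top G_Nv$ by at most $1$. Therefore
$$\mathbb P(\lambda_N<cNh_N^2)\le CN^{(2k+1)d}e^{-cN}.$$
The sum of these probabilities over $N\ge C\ln(1/\delta)$ is at most $\delta$ when the last constant is large enough. ∎

### A.8 Proof of Theorem 3

Intersect $\mathcal E$ with the event of Proposition 3. For $n\le N$ we have $\beta_n\ge1$ and $1\le\lambda_n\le\lambda_N$. Hence (10) gives $h_N\ge\lambda_N^{-1/(4k+2)}$. At update times $N\ge C\ln(1/\delta)$, we deduce
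$$\lambda_N\ge cN\lambda_N^{-1/(2k+1)},\qquad\text{that is,}\qquad\lambda_N\ge cN^{(2k+1)/(2k+2)}.$$
Since $\lambda_N$ is non-decreasing, the last bound holds for all $N\ge C\ln(1/\delta)$ after a change of constants. With (17), it gives
$$\varepsilon_N\le C\sqrt{\ln(N/\delta)}\,N^{-1/(4k+4)},$$
and Theorems 1 and 2 apply. For smaller $N$, the right-hand side is bounded below by a constant. The claim then follows from Theorem 1 and $V^r_\star(x_N)-\hat V_N\le1/(1-\gamma)$. ∎

### A.9 Proof of Theorem 4

We first check the assumptions for (16).

- The eigenvalues are real, and $0$ has a single block of size $k$ when $k\ge1$. The coordinate $\chi$ drives no other coordinate, so $e^{tA_\theta}$ is affine in $\theta$. Thus (7) is uniform in $\theta$.
- For $k\ge1$, interpolating at the roots of the characteristic polynomial $(z-1)^k(z-e^{-1})^2$ of $F$ gives coefficients in (8) that do not depend on $\theta$.
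- We have $|\phi_1\Gamma(1,0)^\top|=\rho$, so $\iota\ge\rho^2$.

Let $g(t)$ be the response of $b$ to the constant input $\omega'=\mu$:
$$g(t)=1-e^{-\mu t}\ \ (k=0),\qquad g(t)=\mu t^k/k!\ \ (k\ge1),\qquad g(t)=e^{\mu t}-1\ \ (\text{unstable variant}).$$
In each case the impulse response is non-negative and $g(1)\le2\mu$. The following lemma applies to (16) and to both variants in item 4.

**Lemma 3 (Two-point bound).** Let $1\le m\le N$ and $T\ge1$ be integers. Let $E\ge1$ and $\tau>0$, and set $r=\tau g(m)/20$. Suppose that
$$g(m)\ge\tfrac12,\quad\sum_{j=1}^mg(j)^2\le E,\quad\tau^2E\le\tfrac1{100},\quad\tau\big(\tfrac14+g(m+T)\big)\le1,\quad\gamma^T\le(1-\gamma)r.\tag{23}$$
Then there is a noise satisfying Assumption 2 such that, for every controller,
$$\mathbb P_0\Big(\sum_{n\le N}\psi_n^2>E\ \text{ or }\ s_N>r\Big)+\mathbb P_\tau(s_N>r)\ge\tfrac14,$$
where the subscript is the value of $\theta$. Moreover, $|\psi_{n+1}|\le s_n$ for all $n$ when $\theta=0$.

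*Proof.* **The noise.** Let $\omega'(t)=\mu$ for $t\ge N-m$, and $\omega'(t)=0$ before. Let $\omega''$ take independent constant values $\omega''_n$ on the intervals $[n,n+1)$. For $n\ne N$, $\omega''_n$ has density $\varphi(w)=\cos^2(\pi w/2)$ on $[-1,1]$. The value $\omega''_N$ is a uniform sign. The $\eta_n$ are i.i.d. standard Gaussian and independent of $\omega$.

For any admissible disturbance, the sampled dynamics are
$$\psi_{n+1}=e^{-1}\psi_n+\rho u'_n,\qquad\chi_{n+1}=\hat\chi_n+\theta I_n+w_n,$$
where $|w_n|\le\rho$ and
$$\hat\chi_n=e^{-1}\chi_n+\rho u''_n,\qquad I_n=\int_0^1e^{t-1}(\psi+b)(n+t)\,\mathrm dt.$$
For our noise, $w_n=\rho\omega''_n$. We always have $|\psi|\le1/4$.

**The optimal value.** As long as $|\theta(\psi+b)|\le1$, we have $|\chi|\le8$. A policy that knows $\theta$ can then enforce
$$\psi_{n+1}=0,\qquad\hat\chi_n+\theta I_n^0=0,$$
where $I_n^0$ is the value of $I_n$ if $\omega'$ vanishes on $[n,n+1)$. These controls are admissible, because $|u'_n|=|\psi_n|/(e-1)\le1/4$ and $|u''_n|\le8/(e-1)+1<6$. Since $|I_n-I_n^0|\le2\mu$, the next reward is at least $1-2\mu|\theta|$.

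For $\theta=0$, this gives $V^r_\star(x_n)=1/(1-\gamma)$. Hence
$$s_n\ge1-R(x_{n+1})\ge|\psi_{n+1}|.\tag{24}$$
For $\theta=\tau$, the fourth condition in (23) ensures $|\theta(\psi+b)|\le1$ up to time $N+T$, whatever the disturbance after time $N$. Also $2\mu\tau/(1-\gamma)\le\tau/40\le r$. Hence
$$V^r_\star(x_N)\ge\frac{1-2\mu\tau-\gamma^T}{1-\gamma}\ge\frac1{1-\gamma}-2r,\qquad s_N\ge1-R(x_{N+1})-2r.\tag{25}$$

**A test.** Let
$$\mathcal B=\Big\{\sum_{n\le N}\psi_n^2\le E,\ \ |\hat\chi_N|\le r\Big\}.$$
The sign $\omega''_N$ is independent of the variables defining $\mathcal B$, and $r\le1/20$.

If $\theta=0$, $|\hat\chi_N|>r$, and $\omega''_N$ has the sign of $\hat\chi_N$, then (24) gives $s_N>r$.

If $\theta=\tau$, then $\tau I_N\ge\tau\rho\,(g(m)-\frac14)\ge10\rho r\ge6r$. On $\mathcal B\cap\{\omega''_N=1\}$ we get $\chi_{N+1}\ge\rho+5r$, and (25) gives $s_N\ge3r$.

The sum in the lemma is therefore at least $\frac12\big(\mathbb P_0(\mathcal B^c)+\mathbb P_\tau(\mathcal B)\big)$. It remains to show that $|\mathbb P_0(\mathcal B)-\mathbb P_\tau(\mathcal B)|\le1/2$.

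**Information.** Condition on the controller's draws, so that it is deterministic. Modify it as follows. If it is about to make $\sum_{i\le n}\psi_i^2$ exceed $E$ for some $n\le N$, it instead sends $\psi$ to zero and keeps it there. The modified controller has $\sum_{n\le N}\psi_n^2\le E$ on every history. The event $\mathcal B$ says that no modification occurs and $|\hat\chi_N|\le r$. It is thus determined by the modified controller's observations up to time $N$.

The Hellinger affinity of two densities is $\int\sqrt{p_0p_1}$. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt\varphi)'\|_2^2=\pi^2/4$. So $\varphi$ and its translate by $t$ have affinity at least $1-\pi^2t^2/8$. For a standard Gaussian, the corresponding bound is $1-t^2/8$.

Given the past, the only random observations at time $n+1$ are $\chi_{n+1}$ and $y_{n+1}$, and they are independent. Let $M_n=\sup_{[n,n+1]}|\psi+b|$. Changing $\theta$ from $0$ to $\tau$ translates each of $\chi_{n+1}/\rho$ and $y_{n+1}$ by at most $\tau M_n$. For $n<N$, the conditional affinity is therefore at least $1-2\tau^2M_n^2$.

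Since $\psi$ is monotone on each step and $b$ is non-decreasing,
$$\sum_{n<N}M_n^2\le4\sum_{n\le N}\psi_n^2+2\sum_{j=1}^mg(j)^2\le6E.$$
The affinity of the full histories is the expectation of the product of the conditional affinities, under the process whose kernels are the normalised geometric means of the two kernels. It is therefore at least $1-12\tau^2E\ge7/8$. The total variation distance is at most $\sqrt{2(1-7/8)}=1/2$. ∎

We now prove the theorem. For $E\le N$, choose
$$m=T=\lfloor E^{1/(2k+1)}\rfloor,\qquad\tau=\frac1{10\sqrt E}.$$
For $j\ge1$ we have $cj^k\le g(j)\le j^k$. Hence $\sum_{j\le m}g(j)^2\le E$, and
$$r\ge c_0E^{-1/(4k+2)}\tag{26}$$
for a constant $c_0>0$. As $E\to\infty$, $g(m)$ eventually exceeds $1/2$, while $\tau g(2m)\to0$ and $\gamma^m/r\to0$. So there is a constant $E_0$ such that (23) holds whenever $E_0\le E\le N$.

*Item 1.* Take $E=N$. Since $\sum_{n\le N}\psi_n^2\le N/16$, Lemma 3 and (26) give the probability bound for one of $\theta=0$ and $\theta=\tau$. For large $N$,
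$$\lambda_N=1+\sum_{n=1}^N(\psi_n+b_n)^2\ge\frac14\sum_{m/2\le j\le m}g(j)^2\ge cN.$$
If $k=0$, then $m=N$ and $b=g$. So $1/4\le\psi_n+b_n\le5/4$ for $n\ge(\ln2)/\mu$.

*Item 2.* Suppose that $r_N=o(N^{-1/(4k+4)})$ is guaranteed, and take $E=N^{(2k+1)/(2k+2)}$. For large $N$ we have $\sum_{n<N}r_n^2\le E$, and $r_N\le r$ by (26). By (24), both probabilities in Lemma 3 are then less than $1/8$, a contradiction.

*Item 3.* On the guaranteed event, summing over dyadic intervals gives
$$\sum_{n<N}s_n^2\le CN^{(\alpha'-\alpha)^+}\ln N.$$
Take $E=N^{(\alpha'-\alpha)^++t}$ with $t>0$ small. Lemma 3 forces $r\le CN^{-\alpha}$ for all large $N$. By (26), $(4k+2)\alpha\le(\alpha'-\alpha)^++t$. Let $t\to0$.

*Item 4.* Without $u'$ we have $\psi=0$. Taking $E=E_0$ shows that $r_N\ge c$ for all $N\ge E_0$.

For the unstable variant, take
$$m=N,\qquad E=\frac{e^{2\mu N}}{1-e^{-2\mu}},\qquad\tau=e^{-\mu(N+T)}.$$
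For large $N$, the first, second and fourth conditions of (23) hold, and $r\ge e^{-\mu T}/40$. We also have $\tau^2E=e^{-2\mu T}/(1-e^{-2\mu})$ and $\gamma^T\le e^{-80\mu T}$. The remaining two conditions thus hold for a large $T$ independent of $N$. Since $\sum_{n\le N}\psi_n^2\le N/16\le E$, Lemma 3 gives $r_N\ge e^{-\mu T}/40$ for all large $N$. ∎

## B On the estimation term in (4)

We discount returns from the current time, as in the experiments of [1]. With the literal weights $\gamma^n$ for $n>N$, every return would be $O(\gamma^N)$ and (4) would carry no information.

Consider the scalar system $\dot x=(\theta-1)x+u+\omega$, with true parameter $\theta=0$ and $x_0=1$. Take the single action $u=1$, zero disturbance bounds, standard Gaussian measurement noise, and $R(x)=(1-|x-1|)^+$.

Then $x(t)=1$ for all $t$, so PE holds. A scalar matrix is Metzler. The stability condition of [1, Corollary 1] holds, in its notation, with $P=1$, $Q_0=1/2$ and $\rho=1$. Both $\Delta_\omega$ and the planning error are zero. That corollary therefore asserts a gap of $O(\log N/N)$.

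However, the parameter interval given to the predictor has length at least $c/\sqrt N$. It thus contains some $\vartheta$ with $|\vartheta|\ge c/\sqrt N$. Under $\vartheta$, the next state differs from $1$ by
$$|\vartheta|\int_0^1e^{(\vartheta-1)t}\,\mathrm dt\ge c\min\{1,|\vartheta|\}.$$
The predicted interval contains this state. Hence $V(a_\star)-\hat V^r(a_K)\ge c/\sqrt N$, which contradicts the asserted rate.

The faulty step is in [1, Appendix A.4], where $|\underline x^++\overline x^-|$ is bounded by $2|\overline x-\underline x|$. This fails, for example, when $\underline x=\overline x=1$.

## C A tree-based variant

Fix a finite action set $\mathcal A\subset\mathcal U$ and take $\zeta=0$. For $\mathbf a\in\mathcal A^{\mathbb N}$, define
$$Z_0(\mathbf a)=\{z_N\},\qquad Z_{j+1}(\mathbf a)=\bigcup_{z\in Z_j(\mathbf a)}\mathcal X_N(z,a_j),\qquad\hat V^r(\mathbf a)=\sum_{j\ge0}\gamma^j\min_{Z_{j+1}(\mathbf a)}\underline R_N.$$
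On $\mathcal E$, these sets contain the true trajectory under $\mathbf a$, so $\hat V^r(\mathbf a)$ is a lower bound on its return.

Assume the hypotheses of Theorem 2 and $\varepsilon_N\le1$; otherwise the bound below is trivial. By Proposition 2, (7) and (18), each point of $Z_j(\mathbf a)$ with $j\le H_N$ lies within $C(1+j)^{3k}\varepsilon_N$ of a state reachable by the true system under $\mathbf a$. That reachable set has diameter $d_j$. The steps after $H_N$ contribute at most $h_N/(1-\gamma)$. The expected return $V(\mathbf a)$ therefore satisfies
$$V(\mathbf a)-\hat V^r(\mathbf a)\le\Delta_D+C(1+L)\varepsilon_N.$$

The rewards in $\hat V^r$ are deterministic functions of finite action sequences, with values in $[0,1]$. For such rewards, optimistic planning with $K$ expansions has error $O(K^{-\log(1/\gamma)/\log\kappa})$, where $\kappa>1$ bounds the near-optimal branching factor of the objective ([19]; [1, Lemma 1]). With $a_\star$ optimal over $\mathcal A$, we obtain
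$$V(a_\star)-\hat V^r(a_K)\le\Delta_D+O\big(\beta_N\lambda_N^{-1/(4k+2)}\big)+O\big(K^{-\log(1/\gamma)/\log\kappa}\big).$$
This is a corrected form of (4) for the new surrogate. It needs no Metzler condition and holds for every $k$.
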